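# Blind Identification of Channel Codes under Bounded-Weight Errors: A Plotkin-Type Bound That Is Tight below the Gilbert–Varshamov Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In blind identification, a receiver must decide from $N$ noisy codewords which member of a known family of linear codes is in use. Singh, Krishnan and Yardi gave a decoder that succeeds when the transmitted codewords span the code and each suffers fewer than $\delta/2$ errors, where $\delta$ is the least Hamming distance between distinct words of two codes in the family. We ask how far such a guarantee can be improved. Consider binary codes of length $n$ and rate $R$, uniformly random codewords, and an adversary who sees them and flips up to $\tau n$ bits in each, where $0<\tau<1/4$. For superlinear and subexponential $N$, and for $R$ below the Gilbert–Varshamov rate $1-h(2\tau)$, we prove that the largest identifiable family has
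$$2^{(R(1-R-4\tau)+o(1))n^2}$$
codes. The upper bound holds for every decoder and every rate. The lower bound uses a non-explicit family and the same decoder with denoising radius $\tau n$, whereas the condition on $\delta$ loses a factor $2^{\Omega(n^2)}$. With sufficiently many (exponentially many) received words, $4\tau$ improves to $2\tau$ in a smaller parameter range, and this is again optimal.

## I. Introduction

In *blind identification of channel codes*, a receiver observes corrupted codewords and has to determine the code that produced them [2]. The problem arises when a transmission is intercepted, and in adaptive systems where the transmitter changes its code without announcing it.

Singh, Krishnan and Yardi [1] connected this problem to subspace coding [4] and introduced the *minimum denoised subspace discrepancy* (M-DenSD) decoder. For a family of distinct codes of equal dimension, their Theorem 3 shows that this decoder is correct if the transmitted codewords span the code and every error vector has weight at most $\lfloor(\delta-1)/2\rfloor$. To tolerate $t$ errors per word, this guarantee requires the union of all the codes to have minimum distance greater than $2t$. The size of the family is therefore subject to the usual packing bounds of the Hamming space.

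Identification needs less than this, because one transmitted codeword that is far from a wrong code suffices to reject it. We determine how much can be gained. Let $R$ be the rate of the codes, let $t=\lfloor\tau n\rfloor$, and call $n^{-2}\log M$ the *exponent* of a family of $M$ codes. Our results are organized as follows.

- Section II gives the model, earlier work and tools. The messages are uniformly random, and the errors are worst-case subject to the weight bound.
- Section III treats $N/n\to\infty$ with $\log N=o(n)$. The optimal exponent is at most $R(1-R-4\tau)_+$, with equality for $R<1-h(2\tau)$. At every rate, it is positive exactly when $4\tau<1-R$ (Theorem 2). The construction rests on a description of the subspaces that have many points near a random binary linear code (Theorem 3).
- Section IV-A considers families of $t$-error-correcting codes whose decoder must succeed for every spanning set of codewords, as in [1]. Their exponent is strictly smaller, for any decoder (Theorem 4).
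- Section IV-B shows that no value of $N$ permits an exponent above $R(1-R-2\tau)_+$. This is attained when $N\ge n^24^t$, $\tau<1/12$ and $4\tau\le R<1-h(6\tau)$ (Theorem 5).

*Notation:* Logarithms have base 2, $h$ is the binary entropy function, $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{0,x\}$. We write $\mathrm{wt}$ for Hamming weight and $\mathcal B_w$ for the set of vectors in $\mathbb F_2^n$ of weight at most $w$. The vectors supported on $T\subseteq[n]$ form the space $\mathbb F_2^T$. The support of a subspace is the union of the supports of its vectors. The span of a set, or of the rows of a matrix, is $\langle\cdot\rangle$, and $d_s(U,V)=\dim(U+V)-\dim(U\cap V)$. We use two standard facts: a uniform binary matrix has full rank with probability greater than $1/4$, and $\mathbb F_2^{a+b}$ has between $2^{ab}$ and $4\cdot2^{ab}$ subspaces of dimension $a$.

## II. System Model and Preliminaries

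Let $\mathfrak C=\{\mathcal C_1,\dots,\mathcal C_M\}$ be a family of distinct binary linear $[n,k]$ codes with generator matrices $X_i$, and put $r=n-k$. The transmitter chooses $i\in[M]$ and $A\in\mathbb F_2^{N\times k}$ independently and uniformly. The receiver observes
$$Y=AX_i+E.$$
We call $E$ *admissible* if each of its rows has weight at most $t$. The error probability of a decoder $g:\mathbb F_2^{N\times n}\to\mathfrak C$ is
$$P_E(g)=\Pr_{i,A}\big[\,g(AX_i+E)\ne\mathcal C_i\text{ for some admissible }E\,\big].$$
It does not depend on the choice of generator matrices. In these terms, [1, Theorem 3] gives $P_E\le\Pr[\operatorname{rank}A<k]\le2^{k-N}$ whenever $\delta>2t$.

Fix $\lambda\in(0,1/2)$. Let $M^*=M^*(n,k,t,N)$ be the largest size of a family that has a decoder with $P_E\le\lambda$. In asymptotic statements, $R\in(0,1)$ and $\tau\in(0,1/4)$ are fixed, $k=\lfloor Rn\rfloor$ and $t=\lfloor\tau n\rfloor$. We place no limit on computation.

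### A. Earlier Work

Cluzeau and Tillich [3] bound the number of received words needed to recover a code under random noise. For bounded-weight errors, the closest result that we know is the guarantee of [1]. Applied to all $k$-dimensional subcodes of one Gilbert–Varshamov code, it gives the exponent $R(1-R-h(2\tau))$.

Optimal rates of subspace codes are known for the subspace and injection metrics [4]–[6]. Those metrics charge an error by its rank, whereas an admissible $E$ can have rank $n$ even when $t=1$. Our converse starts from puncturing, as does the Singleton bound of [4].

Theorem 3 belongs to the literature on *correlated agreement*. There, a subspace with many points close to a code is shown to agree with the code outside one small set of coordinates [7], [8]. Results near capacity for random linear codes appear in [9]–[11] and need sufficiently large alphabets. We need a statement over $\mathbb F_2$, for subspaces of dimension linear in $n$, when only an exponentially small fraction of the points is close. The union bound in Lemma 4 is of the kind used by Yuan and Zhu [10] for low-weight witnesses. The passage from additive quadruples to linear structure follows Samorodnitsky's analysis of linearity testing [14].

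### B. The Decoder with Radius $t$

Suppose that every code in $\mathfrak C$ has minimum distance greater than $2t$. Form $D_j(Y)$ by replacing each row of $Y$ that is within distance $t$ of $\mathcal C_j$ by the nearest codeword of $\mathcal C_j$, and keeping the other rows. The *radius-$t$ M-DenSD decoder* outputs a code that minimizes $d_s(\langle D_j(Y)\rangle,\mathcal C_j)$. This is the decoder of [1] with $t$ in place of $\lfloor(\delta-1)/2\rfloor$.

**Lemma 1.** Suppose that $\mathcal C_i$ is used, that $\operatorname{rank}A=k$, and that for every $j\ne i$ some row of $AX_i$ is at distance greater than $2t$ from $\mathcal C_j$. Then this decoder is correct for every admissible $E$.

*Proof:* We have $D_i(Y)=AX_i$, so the discrepancy of $\mathcal C_i$ is zero. For $j\ne i$, some row of $Y$ is at distance greater than $t$ from $\mathcal C_j$. This row is kept in $D_j(Y)$, so the discrepancy of $\mathcal C_j$ is positive. ∎

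### C. Two Tools

The first tool is the Balog–Szemerédi–Gowers theorem [13, Section 2.5] followed by the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [12, Theorem 1.2].

**Theorem 1** ([12], [13])**.** There is an absolute constant $\kappa$ with the following property. Let $0<\alpha\le1$, and let $\Gamma$ be a nonempty subset of a finite vector space over $\mathbb F_2$ with at least $\alpha|\Gamma|^3$ ordered quadruples summing to zero. Then some affine subspace $\Phi$ satisfies $|\Phi|\le|\Gamma|$ and $|\Gamma\cap\Phi|\ge(\alpha/2)^\kappa|\Gamma|$.

The second tool is a moment bound in the style of [16]. We use it in both the converse and the construction.

**Definition 1.** For a binary linear code $U$ and a set $I$ of coordinates, let $U_I$ be the subcode that vanishes on $I$. We call $U$ *$(\ell,b)$-spread* if $|\operatorname{supp}U\setminus\operatorname{supp}U_I|\le b$ whenever $|I|\le\ell$.

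**Lemma 2.** Let $U$ be $(\ell,b)$-spread with support $T$. Let $Z$ be uniform on $U$, let $z$ be any fixed vector, and let $W=|\{i\in T:Z_i=z_i\}|$. Then
$$\mathbb E[W^\ell]\le\left(\frac{|T|+b}{2}\right)^\ell .$$

*Proof:* The moment is the sum, over $(i_1,\dots,i_\ell)\in T^\ell$, of the probability that $Z$ agrees with $z$ at all these coordinates. Condition on agreement on a set $I$ with $|I|<\ell$, assuming that this event has positive probability. Then $Z$ is uniform on a coset of $U_I$, so all but at most $b$ of its coordinates in $T$ are unbiased. Hence the conditional probabilities of $Z_i=z_i$, for $i\in T$, sum to at most $(|T|+b)/2$. Summing successively over $i_\ell,\dots,i_1$ proves the claim. ∎

## III. The Largest Identifiable Family

**Theorem 2.** Suppose that $N/n\to\infty$ and $\log N=o(n)$.

1. For all $R$ and $\tau$, we have $\limsup n^{-2}\log M^*\le R(1-R-4\tau)_+$.
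2. If $R<1-h(2\tau)$, then
$$\lim_{n\to\infty}\frac{\log M^*}{n^2}=R(1-R-4\tau).$$
This exponent is attained, with $P_E\to0$, by codes of minimum distance greater than $2t$ and the radius-$t$ M-DenSD decoder.
3. For all $R$ and $\tau$, we have $\liminf n^{-2}\log M^*>0$ if and only if $4\tau<1-R$.

The term $4\tau$ has a simple origin. If two generator matrices differ in $s$ generic columns, then the two encodings of a random message differ in about $s/2$ positions. The adversary can hide this difference when $s/2<2t$. The converse shows that every large family contains such pairs, even if its columns are far from generic. The construction shows that, for random codes, there is essentially no other obstruction.

### A. The Converse

The next lemma finds a pair of matrices whose difference behaves generically. Its restriction procedure resembles the passage to a spread subfamily in [15].

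**Lemma 3.** Let $\epsilon\in(0,1)$, let $s,\ell\ge1$ be integers, and let $\mathcal P\subseteq\mathbb F_2^{k\times s}$ satisfy $|\mathcal P|>2^{\ell(s+k/\epsilon)}$. Then there are distinct $P,P'\in\mathcal P$ such that, for uniform $a\in\mathbb F_2^k$,
$$\mathbb E_a\big[\mathrm{wt}(a(P+P'))^\ell\big]\le4\left(\frac{(1+\epsilon)s}{2}\right)^\ell .$$

*Proof:* For nonempty $\mathcal G\subseteq\mathcal P$, let $\Lambda$ be the space of all $v\in\mathbb F_2^s$ for which $Pv^{\mathsf T}$ is constant over $P\in\mathcal G$. Put $U=\Lambda^\perp$. Start with $\mathcal G=\mathcal P$, and apply the following steps for as long as either is possible.

- If there is $v\notin\Lambda$ such that $Pv^{\mathsf T}$ takes one value on at least a $2^{-\ell}$ fraction of $\mathcal G$, keep only the matrices with that value.
- If a set $I$ witnesses that $U$ is not $(\ell,\epsilon s)$-spread, keep only the matrices with the most frequent value of the columns in $I$.

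The space $U$ never grows. The first step lowers its dimension, so it occurs at most $s$ times. After the second step, the new $U$ lies in the old $U_I$, so the support loses more than $\epsilon s$ coordinates. This step therefore occurs at most $1/\epsilon$ times, and it keeps at least a $2^{-\ell k}$ fraction each time. Thus the final $\mathcal G$ has at least two elements, and the final $U$ is $(\ell,\epsilon s)$-spread.

Choose $P,P'\in\mathcal G$ and $a$ independently and uniformly, and set $Z=a(P+P')$. Then
$$\mathbb E(-1)^{Z\cdot v}=\Pr[Pv^{\mathsf T}=P'v^{\mathsf T}].$$
This equals $1$ for $v\in\Lambda$ and lies in $[0,2^{-\ell}]$ otherwise. For $Z'$ uniform on $U$, the corresponding values are $1$ and $0$. The indicator that a vector is all ones on a given set of coordinates is an average of signed characters. Its expectations under $Z$ and $Z'$ therefore differ by at most $2^{-\ell}$.

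Sum over the $s^\ell$ tuples of coordinates, and apply Lemma 2 with $z$ the all-ones vector. This gives
$$\mathbb E[\mathrm{wt}(Z)^\ell]\le\mathbb E[\mathrm{wt}(Z')^\ell]+(s/2)^\ell\le2\big((1+\epsilon)s/2\big)^\ell .$$
Since $\Pr[P\ne P']\ge1/2$, some distinct pair satisfies the claim. ∎

*Proof of Theorem 2, part 1:* Fix $\epsilon\in(0,1)$ and set
$$s=\min\left\{r,\left\lfloor\frac{4t}{(1+\epsilon)^2}\right\rfloor\right\},\qquad \ell=\left\lceil\frac{\log(4nN)}{\log(1+\epsilon)}\right\rceil=o(n).$$
Choose an information set for each code, and use the corresponding systematic generator matrix. Place two codes in the same class if their information sets coincide and their generator matrices agree outside the first $s$ parity columns. There are at most $2^{n+k(r-s)}$ classes.

Within a class, a code is determined by a $k\times s$ matrix. Use Lemma 3 to remove disjoint pairs from each class until at most $2^{\ell(s+k/\epsilon)}$ of its codes remain. The total number of unpaired codes is at most
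$$M_0=2^{\,n+k(r-s)+\ell(s+k/\epsilon)}.$$

For a removed pair $\mathcal C_i,\mathcal C_j$, Markov's inequality gives
$$\Pr_a[\mathrm{wt}(aX_i+aX_j)>2t]\le4\left(\frac{(1+\epsilon)s}{4t}\right)^\ell\le4(1+\epsilon)^{-\ell}\le\frac1{nN}.$$
So, with probability at least $1-1/n$ over $A$, all corresponding rows of $AX_i$ and $AX_j$ are within distance $2t$. In that case one matrix $Y$ can be reached from both by admissible errors, and the decoder fails for at least one of the two codes. Summing over the pairs,
$$P_E\ge\frac12\left(1-\frac1n\right)\left(1-\frac{M_0}{M}\right).\tag{1}$$
Since $\lambda<1/2$, we obtain $\log M^*\le\log M_0+O(1)=k(r-s)+o(n^2)$. Let $n\to\infty$ and then $\epsilon\to0$. ∎

### B. Subspaces Close to a Random Code

**Definition 2.** A linear code $\mathcal C\subseteq\mathbb F_2^n$ is *$(w,K)$-good* if every $F\subseteq\mathcal B_w$ satisfies
$$\dim\langle F\rangle\le K\dim\big((\langle F\rangle+\mathcal C)/\mathcal C\big).$$

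Taking $F$ to be a single vector shows that such a code has minimum distance greater than $w$.

**Lemma 4.** Fix $\gamma>0$ and let $K=\lceil4/\gamma\rceil$. If $\log|\mathcal B_w|\le r-\gamma n$, then a $1-o(1)$ fraction of all $[n,k]$ codes are $(w,K)$-good.

*Proof:* Let $H$ be a uniform $r\times n$ matrix. If its kernel is not good, then for some $m\in[n]$ there are $m$ linearly independent vectors in $\mathcal B_w$ whose syndromes have rank at most $j=\lfloor m/K\rfloor$.

For fixed independent vectors, the syndromes are independent and uniform. They have rank at most $j$ with probability at most
$$\binom mj2^{-(m-j)(r-j)}\le2^{m-m(r-2n/K)}\le2^{m(1-r+\gamma n/2)}.$$
A union bound gives a failure probability of at most $\sum_{m\ge1}2^{m(1-\gamma n/2)}=o(1)$. Conditioning on $\operatorname{rank}H=r$ multiplies this by at most $4$ and makes the kernel a uniform $[n,k]$ code. ∎

**Theorem 3.** For every integer $K\ge1$ and every $\epsilon\in(0,1)$, there is $\eta\in(0,1)$ such that the following holds for all large $n$. Let $\mathcal C\subseteq\mathbb F_2^n$ be $(w,K)$-good. Let $V\subseteq\mathbb F_2^n$ be a subspace in which at least a $2^{-\eta n}$ fraction of the vectors are within distance $w$ of $\mathcal C$. Then there is $T\subseteq[n]$ with
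$$|T|\le2w+\epsilon n\qquad\text{and}\qquad\dim\big(V\cap(\mathcal C+\mathbb F_2^T)\big)\ge\dim V-\epsilon n .$$

*Proof:* Put $\beta=2^{-\eta n}$, where $\eta$ is chosen below. Let $S$ be the set of vectors of $V$ within distance $w$ of $\mathcal C$. For each $x\in S$ choose $e(x)\in\mathcal B_w$ with $x+e(x)\in\mathcal C$, and set $e(x)=0$ on $V\setminus S$. The map $e$ need not be linear, since $\mathcal C$ may have nonzero words of weight at most $3w$.

*Step 1: $e$ preserves many additive quadruples.* Let $q=4^K+1$, and choose $x_1,\dots,x_q,y_1,\dots,y_q$ independently and uniformly from $V$. Let $\mathcal A$ be the event that all $q^2$ sums $x_i+y_j$ lie in $S$. By Jensen's inequality,
$$\Pr[\mathcal A]=\mathbb E_{y_1,\dots,y_q}\Big[\Pr_x[x+y_j\in S\text{ for all }j]^q\Big]\ge\beta^{q^2}.$$

On $\mathcal A$, the vectors $e(x_i+y_j)$ span a space of dimension at most $2q$ modulo $\mathcal C$. Since $\mathcal C$ is good, their span has at most $2^{2Kq}<q^q$ elements. Hence two of the $q^q$ sums
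$$\sum_{i=1}^qe(x_i+y_{\pi(i)}),\qquad\pi:[q]\to[q],$$
are equal. It follows that there are fixed maps $\pi\ne\sigma$ such that, with probability at least $c=\beta^{q^2}q^{-2q}$, the event $\mathcal A$ holds and the sums for $\pi$ and $\sigma$ are equal.

Choose $i$ with $\pi(i)\ne\sigma(i)$, and write $x=x_i$, $y=y_{\pi(i)}$ and $y'=y_{\sigma(i)}$. The variable $x$ appears in only one term of each sum. So, with probability at least $c$,
$$x+y\in S,\qquad x+y'\in S,\qquad e(x+y)+e(x+y')=u,\tag{2}$$
where $u$ depends only on the variables other than $x$.

Let $x'$ be an independent copy of $x$. By the Cauchy–Schwarz inequality, (2) holds for both $x$ and $x'$ with probability at least $c^2$. Then the four points $x+y$, $x+y'$, $x'+y$ and $x'+y'$ lie in $S$, and their images under $e$ sum to zero. Unconditionally, these points form a uniform quadruple of $V$ with sum zero. Therefore the graph
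$$\Gamma=\{(v,e(v)):v\in S\}$$
has at least $c^2|V|^3\ge c^2|\Gamma|^3$ quadruples summing to zero.

*Step 2: a linear space of errors.* Apply Theorem 1 to $\Gamma$ inside the vector space $\{(v,z)\in V\times\mathbb F_2^n:v+z\in\mathcal C\}$. We obtain an affine subspace $\Phi$ of this space with
$$|\Phi|\le|V|,\qquad|\Gamma\cap\Phi|\ge\theta|V|,\qquad\theta=\beta(c^2/2)^\kappa .$$
Put $\ell=\lfloor\epsilon^2n/4\rfloor$. Since $\log(1/\theta)=O_K(\eta n+1)$, we can choose $\eta$, depending only on $K$ and $\epsilon$, so that for large $n$
$$\theta\ge2^{-\epsilon n/2}\qquad\text{and}\qquad\theta>(1-\epsilon/4)^\ell.\tag{3}$$

Let $V_1$ and $U$ be the projections of the linear space $\Phi+\Phi$ onto the first and second factors. Then $V_1\subseteq V\cap(\mathcal C+U)$. The points of $\Gamma$ have distinct first components, so $|V_1|\ge\theta|V|$.

The second component of a uniform point of $\Phi$ is uniform on a coset of $U$. The point lies in $\Gamma$ with probability at least $\theta$. Thus at least a $\theta$ fraction of this coset lies in $\mathcal B_w$.

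*Step 3: the support is small.* Start from $U$. While the current space is not $(\ell,\epsilon n/2)$-spread, pass to its subcode that vanishes on a witnessing set. Each step removes more than $\epsilon n/2$ coordinates from the support and at most $\ell$ dimensions. The process ends with an $(\ell,\epsilon n/2)$-spread subspace $U'$ of codimension at most $2\ell/\epsilon\le\epsilon n/2$ in $U$. Let $T$ be its support.

By averaging, some coset $z+U'$ has at least a $\theta$ fraction of its points in $\mathcal B_w$. If $\mathrm{wt}(z+Z)\le w$, then $Z$ agrees with $z$ on at least $|T|-w$ coordinates of $T$. Suppose that $|T|>2w+\epsilon n$. Lemma 2 and Markov's inequality give
$$\theta\le\left(\frac{|T|+\epsilon n/2}{2(|T|-w)}\right)^\ell\le\left(\frac{|T|+\epsilon n/2}{|T|+\epsilon n}\right)^\ell\le(1-\epsilon/4)^\ell,$$
contrary to (3). Hence $|T|\le2w+\epsilon n$.

Finally, $V_1$ has codimension at most $\epsilon n/2$ in $V$, by (3). The space $V_1\cap(\mathcal C+U')$ has codimension at most $\epsilon n/2$ in $V_1$, and it lies in $\mathcal C+\mathbb F_2^T$. ∎

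### C. The Construction

**Corollary 1.** For all $\gamma,\epsilon\in(0,1)$ there is a constant $\nu$ such that the following holds for large $n$. If $\log|\mathcal B_{2t}|\le r-\gamma n$ and $N\ge\nu n$, then there is a family of $[n,k]$ codes of minimum distance greater than $2t$ with
$$\log M\ge k(r-4t)-5\epsilon n^2,$$
for which the radius-$t$ M-DenSD decoder has $P_E\le2^{1-n}$.

*Proof:* Take $K$ from Lemma 4 and $\eta$ from Theorem 3, and set $\nu=2/\eta$. Form a directed graph on the $(2t,K)$-good $[n,k]$ codes. It has at least $2^{kr-1}$ vertices. Draw an arc from $\mathcal C$ to $V\ne\mathcal C$ if at least a $2^{-\eta n}$ fraction of $V$ is within distance $2t$ of $\mathcal C$.

By Theorem 3, every out-neighbour of $\mathcal C$ can be specified by three choices:

- a set $T$ with $|T|\le4t+\epsilon n$, and an integer $0\le j\le\epsilon n$;
- a $(k-j)$-dimensional subspace of $\mathcal C+\mathbb F_2^T$;
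- $j$ further vectors of $\mathbb F_2^n$.

For large $n$, every out-degree is therefore at most
$$2^n(n+1)\cdot4\cdot2^{k(4t+2\epsilon n)}\cdot2^{\epsilon n^2}\le L,\qquad L=2^{4tk+4\epsilon n^2}.$$
The underlying undirected graph has average degree at most $2L$. By Turán's theorem, it has an independent set $\mathfrak C$ of size at least $2^{kr-1}/(2L+1)$. This gives the claimed bound on $M$.

For distinct $\mathcal C_i,\mathcal C_j\in\mathfrak C$, the probability that all rows of $AX_i$ are within distance $2t$ of $\mathcal C_j$ is at most $2^{-\eta nN}\le2^{-2n^2}$. Since $M\le2^{n^2}$, Lemma 1 gives $P_E\le2^{k-N}+2^{-n^2}\le2^{1-n}$. ∎

*Proof of Theorem 2, parts 2 and 3:* We have $\log|\mathcal B_{2t}|\le nh(2\tau)$. Part 2 therefore follows from part 1 and Corollary 1, with $\epsilon$ tending to zero sufficiently slowly.

In part 3, necessity follows from part 1. For sufficiency, let $4\tau<1-R$. Then $h(2\tau/(1-R))<1$, so by continuity there is $\mu\in(0,R]$ with
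$$(1-R+\mu)\,h\!\left(\frac{2\tau}{1-R+\mu}\right)<1-R.\tag{4}$$
Put $m=\lfloor\mu n\rfloor$. By (4), Corollary 1 applies to length $m+r$ and dimension $m$. Replace each resulting code $\mathcal C$ by the $[n,k]$ code $\mathbb F_2^{k-m}\times\mathcal C$, and let the decoder ignore the first $k-m$ columns of $Y$. This shows that
$$\liminf n^{-2}\log M^*\ge\mu(1-R-4\tau)>0.\tag{5}$$
This completes the proof. ∎

**Remark 1.** Under the rate condition of part 2, Corollary 1 comes within any fixed distance of the optimal exponent using $N=O(n)$ words. This order is necessary for a positive exponent. A decoder has at most $2^{Nn}$ possible outputs, so $(1-\lambda)M\le2^{Nn}$. □

## IV. The Rank Condition and the Number of Received Words

### A. Guarantees That Use Only the Rank

The only assumption on the messages in [1, Theorem 3] is that $A$ has rank $k$. Lemma 1 assumes slightly more. We now show that, for $t$-error-correcting codes, no decoder can reach the exponent of Theorem 2 from the rank condition alone. The proof combines the Elias–Bassalygo argument with the use of Ramsey numbers to bound independent sets in graph products [17].

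**Theorem 4.** Let $N\ge k$, and let every code in $\mathfrak C$ have minimum distance greater than $2t$. Suppose that some decoder is correct for every code, every $A$ of rank $k$ and every admissible $E$. Then
$$\frac{\log M}{n^2}\le R\big(1-R-h(J)\big)+o(1),\qquad J=\frac{1-\sqrt{1-4\tau}}2 .$$
In particular, this bound holds for every family with $\delta>2t$.

*Proof:* Let $\mathcal X$ be the set of all $k\times n$ generator matrices of all the codes, so that $|\mathcal X|\ge M2^{k^2-2}$. Any two distinct members of $\mathcal X$ differ in more than $2t$ positions in some row. For two matrices of the same code, this follows from its minimum distance. If it failed for matrices of different codes, we could append $N-k$ zero rows to each. This would give two transmissions of rank $k$ with a common received matrix.

Colour each pair in $\mathcal X$ by the index of such a row. Fix $\omega\in(0,J)$. By the Johnson bound, there is a constant $b$ such that, for large $n$, a ball of radius $\omega n$ contains at most $b$ vectors at pairwise distance greater than $2t$.

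For $Y_0\in\mathbb F_2^{k\times n}$, consider the members of $\mathcal X$ whose rows are all within distance $\omega n$ of the corresponding rows of $Y_0$. They contain no monochromatic clique of size $b+1$. The standard bound for Ramsey numbers with $k$ colours shows that there are at most $(kb)!/(b!)^k\le k^{kb}$ of them. Summing over $Y_0$,
$$M\,2^{k^2-2}\,|\mathcal B_{\omega n}|^k\le2^{kn}k^{kb}.$$
Take logarithms, let $n\to\infty$, and then let $\omega\to J$. The last assertion follows from [1, Remark 1 and Theorem 3]. ∎

**Remark 2.** We have $h(J)>4J(1-J)=4\tau$. Thus, throughout the range of Theorem 2, part 2, every family with $\delta>2t$ is smaller than an optimal family by a factor $2^{\Omega(n^2)}$. □

### B. Exponentially Many Received Words

The converse in Section III-A uses the fact that the receiver sees only typical codewords. With enough words it also sees rare ones, and the limit becomes a Singleton-type bound. The construction below starts with the familiar linearity argument below one third of the minimum distance (compare [7], [10]).

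**Theorem 5.** For every sequence $N=N(n)$,
$$\limsup n^{-2}\log M^*\le R(1-R-2\tau)_+ .$$
If $\tau<1/12$, $4\tau\le R<1-h(6\tau)$ and $N\ge n^24^t$, then $n^{-2}\log M^*\to R(1-R-2\tau)$. The radius-$t$ M-DenSD decoder attains this exponent with $P_E\to0$.

*Proof:* For the upper bound, use the classes of Section III-A with $s=\min\{r,2t\}$. Two codes in one class encode every message into words at distance at most $2t$. We may therefore pair the codes in each class arbitrarily, and (1) holds with $M_0=2^{n+k(r-s)}$.

For the lower bound, consider the $[n,k]$ codes of minimum distance greater than $6t$. By Lemma 4, there are at least $2^{kr-1}$ of them. Let $\mathcal C$ be one of these, and let $V$ be any subspace all of whose vectors are within distance $2t$ of $\mathcal C$.

Each $x\in V$ has a unique $e(x)\in\mathcal B_{2t}\cap(x+\mathcal C)$. The codeword $e(x)+e(y)+e(x+y)$ has weight at most $6t$, so it is zero. Hence $U=e(V)$ is a subspace contained in $\mathcal B_{2t}$. Let $u=\dim U$ and take a systematic generator matrix of $U$. The sum of its rows has weight at least $u$, so
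$$V\subseteq\mathcal C+U,\qquad u\le2t.\tag{6}$$

We next count the possible spaces $U$. Let $f$ be the number of parity columns of weight greater than $\sqrt n$ in this generator matrix. Form a random sum of rows, including each row independently with probability $1-n^{-1/4}$. Its expected weight is at least $u(1-o(1))+f(1/2-o(1))$. Therefore $f\le2(2t-u)+o(n)$.

The information set, the positions of these $f$ columns, and the contents of all other columns can be chosen in $2^{O(n^{3/2}\log n)}$ ways. So there are at most $2^{2u(2t-u)+o(n^2)}$ choices of $U$ of dimension $u$. Each allows at most $4\cdot2^{ku}$ spaces $V$ of dimension $k$. Since $2u\le4t\le k$,
$$2u(2t-u)+ku\le2tk.$$
Thus at most $2^{2tk+o(n^2)}$ codes of dimension $k$ lie entirely within distance $2t$ of $\mathcal C$. As in Corollary 1, Turán's theorem gives a family of at least $2^{k(r-2t)-o(n^2)}$ codes in which no code lies entirely within distance $2t$ of another.

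It remains to bound $P_E$. Fix $i\ne j$ and put $Q=\mathcal C_i/(\mathcal C_i\cap\mathcal C_j)$. Call a coset in $Q$ *far* if its vectors are at distance greater than $2t$ from $\mathcal C_j$. At least one coset is far, and we claim that far cosets form at least a $2^{-2t-1}$ fraction of $Q$.

This is immediate if $\dim Q\le2t+1$. Otherwise, (6) with $\mathcal C=\mathcal C_j$ shows that every $(2t+1)$-dimensional subspace of $Q$ contains a far coset. Averaging over these subspaces gives a fraction of at least
$$\frac{1-2^{-\dim Q}}{2^{2t+1}-1}\ge2^{-2t-1}.$$
Lemma 1 now gives $P_E\le2^{k-N}+M\exp(-n^2/2)$. This tends to zero because $M\le2^{n^2/4+2}$. ∎

## V. Numerical Comparison

Table I evaluates the exponents at rate $R=1/2$. All three values of $\tau$ satisfy $R<1-h(2\tau)$. At $\tau=0.05$, the optimal exponent is almost ten times the one obtained by applying [1] to the subcodes of a Gilbert–Varshamov code.

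**Table I.** Limiting values of $n^{-2}\log M$ at $R=1/2$, rounded to three decimals.

| $\tau$ | Subcodes of a Gilbert–Varshamov code | Upper bound when $\delta>2t$ (Theorem 4) | Optimum for superlinear, subexponential $N$ (Theorem 2) |
|---|---|---|---|
| 0.01 | 0.179 | 0.209 | 0.230 |
| 0.03 | 0.086 | 0.150 | 0.190 |
| 0.05 | 0.016 | 0.101 | 0.150 |

## VI. Conclusion and Future Work

We determined, to first order in the exponent, how many binary linear codes can be identified under worst-case bounded-weight errors, for rates below the Gilbert–Varshamov rate and for superlinear, subexponential $N$. In this range the M-DenSD decoder attains the optimal exponent on a suitable family once it denoises to radius $t$, while the condition $\delta>2t$ loses a constant in the exponent.

Above the Gilbert–Varshamov rate we located the point at which the exponent vanishes, but a gap remains between (5) and the converse. Our families are not explicit, and the decoder searches through all their members. Explicit families with efficient identification would be of interest, as would the transition between Theorems 2 and 5 when $\log N$ is a small multiple of $n$.
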